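# Quantifying the Worst-Case Value of Noisy Preview for Safety Control of Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Forecasts of disturbances are inexact and degrade with the lookahead, while the existing theory of the value of preview for safety assumes exact forecasts. We consider stabilizable linear systems with compact convex constraints that can be kept safe when the whole disturbance sequence is known. We ask how far the constraints must be relaxed when only forecasts are available. The sensor is arbitrary, provided that its admissible behaviors for different disturbance samples can be combined freely. We show that the required relaxation is at most a conditioning constant times the value $\Psi$ of a game that does not involve the dynamics. Conversely, some well-conditioned system, whose dimension depends on the sensor, requires a relaxation of order at least $\Psi/(1+\ln(1/\Psi))$. For nondecreasing error bounds $r_k$ at lookahead $k$ and a polytopic disturbance set, $\Psi$ has order $\sup_k r_k/(k+1)$, and one fixed scalar system attains this order for every error profile. The corresponding upper bound holds for all systems if and only if the disturbance set is a polytope. We also determine the order of $\Psi$ for Euclidean balls and, under a strict safety margin, bound the loss of safe initial states.

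**Index Terms.** Safety control, preview control, imperfect information, constrained linear systems.

## I. Introduction

Vehicles, wind turbines and power systems use forecasts of their disturbances to respect hard constraints. Such forecasts are usually accurate for the next few steps and poor for the distant future. A designer therefore has to decide how accurate the forecast must be at each lookahead, and how a controller should use the inaccurate part.

Liu and Ozay [1], [2] analyzed forecasts that are exact for $p$ steps and absent afterwards. For linear systems that are safe with some finite preview, and under stabilizability and interiority conditions, they showed that the projection of the maximal robust controlled invariant set onto the original state space converges exponentially in $p$. They left noisy preview open, observing that it leads to safety control with imperfect information, which is hard in general [3], [4].

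In this work, we address that problem. We measure a sensor by its *safety regret*, the smallest relaxation of the constraints under which a controller using the sensor can handle every disturbance sequence, given that a clairvoyant controller needs no relaxation. Throughout, the system is linear and stabilizable, and the constraints are compact and convex. The main contributions are as follows.

- We characterize the worst-case safety regret of a general sensor, up to one logarithmic factor, by a number $\Psi$ that depends only on the sensor and the disturbance set. The upper bound is achieved by a controller that computes no invariant set. The lower bound holds against all controllers, on a system constructed for the sensor (Section III).
- For nondecreasing error bounds $r_k$ and a polytopic disturbance set, we show that $\Psi$ has order $\sup_k r_k/(k+1)$. Thus errors as large as $(k+1)/p$ at every lookahead $k$ give the same worst-case order of regret as exact $p$-step preview. We prove that this law fails for every other convex disturbance set, and we find the law for Euclidean balls (Section IV).
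- When the constraints can be met with a strict margin, we show that forecast errors affect the set of safe initial states with exponentially decaying weights (Section V).
- We give a scalar system whose regret lies between $\frac16\sup_k r_k/(k+1)$ and $8\sup_k r_k/(k+1)$ for every error profile (Section VI).

The main idea is to avoid planning for the forecast itself. The controller writes each future disturbance as an average of $L$ admissible values, called slices, and fixes one slice per time step. Later slices correct the errors of earlier ones, so no plan is ever revised.

### A. Related Works

The closest works are [1], [2], which assume exact preview. Exact preview is also assumed in the lookahead bounds for finite games [5] and in the recent analysis of $H_\infty$ preview controllers [6]. Preview reference governors [7] can enforce constraints under uncertain preview, but they do not determine what the best controller can achieve.

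Inexact predictions have been studied extensively for cumulative costs. The bounds in [8], [9] weight prediction errors exponentially in the lookahead. For constrained systems, [9] requires small errors and regularity of the active constraints near the optimal trajectory. We assume neither, and our example shows that exponential weights are then false for the safety regret.

Averaging staggered plans is the idea of Averaging Fixed Horizon Control [10], analyzed under stochastic prediction errors in [11]. It accounts for the term $1/L$ in our bounds. In those works each plan is computed for the current forecast. The slicing of the disturbance, the converse theorem and the resulting laws are, to our knowledge, new. We also use the usual tube feedback [12], and two of our slicing rules resemble error diffusion [13]. The converse uses an entropy argument from [14] and a classical moment inequality [15].

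**Notation:** The spaces $\mathbb R^n$, $\mathbb R^m$ and $\mathbb R^l$ carry given norms. Their product carries the maximum of these norms, with unit ball $\mathcal B$. For vectors indexed by a finite set $V$, inequalities, maxima and positive parts $(\cdot)_+$ are entrywise, and $|\lambda|$ is the sum of the entries of $\lambda\ge0$. For $V\subset\mathbb R^l$ and a probability vector $\mu$ on $V$, we write $\operatorname{bar}(\mu)=\sum_v\mu(v)v$. The symbol $\asymp$ means equality up to constant factors.

## II. Preliminaries

### A. Linear systems with noisy preview

A system $\Sigma$ consists of the dynamics
$$x(t+1)=Ax(t)+Bu(t)+Ed(t),\qquad t\ge0, \tag{1}$$
and a compact convex safe set $S\subset\mathbb R^{n+m+l}$ for $z(t)=(x(t),u(t),d(t))$. The disturbance lies in a compact convex set $D\subset\mathbb R^l$, and we scale the norm so that $D$ has diameter one. The setting of [1] is $S=S_{xu}\times D$. A constraint involving $d$ can be put in that form by storing the previous $z$ in the state.

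**Definition 1.** A *sensor* is a nonempty set $\mathcal F$ of *records* $\xi=(d,y_0,y_1,\dots)$, where $d\in D$ and the forecasts $y_k$ take values in arbitrary sets. A *scenario* is any sequence $\xi(0),\xi(1),\dots$ in $\mathcal F$. The forecast $y_k(t)$ of $d(t)$ is delivered at time $t-k$, so the information at time $s$ is
$$I(s)=\big((y_k(t))_{t-k\le s},\ (d(t))_{t<s}\big).$$

This model covers bounded noise, quantization, and disturbance channels with different preview horizons. It assumes that the records of different samples can be combined freely. If they are coupled, our upper bounds remain valid.

A *controller* chooses $x(0)$ as a function of $I(0)$ and $u(s)$ as a function of $I(s)$. Leaving $x(0)$ free corresponds to asking whether a safe initial state exists. The set of such states is studied in Section V.

### B. Assumptions and safety regret

**Assumption 1.** There is a gain $K$ such that $A_K=A+BK$ is Schur stable.

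**Assumption 2.** For every sequence $d(0),d(1),\dots$ in $D$, some trajectory of (1) satisfies $z(t)\in S$ for all $t$.

Assumption 2 says that a clairvoyant controller is safe. We call a system *admissible* if it satisfies both assumptions. Let $X$ be the projection of $S$ onto the state space, and let $R$ be the diameter of $X$. The *conditioning constant* of the system is
$$\kappa=\max\{1,\,GR,\,G\|E\|\},\qquad G=\sum_{i\ge0}\max\{\|A_K^i\|,\|KA_K^i\|\}.$$

**Definition 2.** The *safety regret* of $\mathcal F$ for $\Sigma$ is
$$\rho(\Sigma,\mathcal F)=\inf_{\text{controllers}}\ \sup_{\text{scenarios}}\ \sup_{t\ge0}\ \operatorname{dist}(z(t),S).$$

The regret in [1] compares the states that are safe for *some* initial preview. Definition 2 concerns all disturbance sequences and does not presuppose that any finite preview is safe.

A bound $\rho<\varepsilon$ gives exact safety in two ways. If $S$ is the true safe set tightened by $\varepsilon$, the true constraints can be met. If instead $\varepsilon_0\mathcal B\subseteq S$, then $S+\varepsilon\mathcal B\subseteq(1+\varepsilon/\varepsilon_0)S$, so $S$ itself can be enforced for disturbances scaled by $(1+\varepsilon/\varepsilon_0)^{-1}$.

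### C. The slicing game

**Definition 3.** An *$L$-rule* is a family of maps $c_0,\dots,c_{L-1}$ with values in $D$, where the *slice* $c_k$ is a function of $(y_j)_{j\ge k}$. Its *error* is
$$\sup_{\xi\in\mathcal F}\|d-\bar c\|,\qquad \bar c=\frac1L\sum_{k=0}^{L-1}c_k.$$
Let $\operatorname{err}(L)$ be the infimum of the errors of all $L$-rules. The *slicing value* of the sensor is
$$\Psi(\mathcal F)=\inf_{L\ge1}\Big(\frac1L+\operatorname{err}(L)\Big)\in[0,1].$$

The slices are chosen in the order $c_{L-1},\dots,c_0$ as the forecasts arrive. The game concerns a single disturbance sample and involves none of $A$, $B$, $E$ and $S$.

## III. A Dynamics-Free Characterization of the Safety Regret

### A. The slicing controller

We first record a standard tracking estimate.

**Lemma 1.** Let $\bar z=(\bar x,\bar u,\bar d)$ satisfy
$$\bar x(s+1)=A\bar x(s)+B\bar u(s)+E\bar d(s)+\gamma(s).$$
Take $x(0)=\bar x(0)$ and $u=\bar u+K(x-\bar x)$ in (1). If $\|\gamma(s)\|\le aR$ and $\|d(s)-\bar d(s)\|\le b$ for all $s\le t$, then $\|z(t)-\bar z(t)\|\le\kappa(a+b)$.

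*Proof.* The difference $x-\bar x$ starts at zero, has transition matrix $A_K$, and is driven by $E(d-\bar d)-\gamma$. Hence $x-\bar x$ and $u-\bar u$ have norm at most $G(\|E\|b+aR)$ at time $t$. Also $b\le\kappa b$. ∎

**Algorithm 1 (Slicing controller).** Fix an $L$-rule, and let $c_k(t)$ be its $k$th slice for the record $\xi(t)$. For $t<0$, let $c_k(t)$ be any point of $D$.

1. For each integer $s>-L$, at time $\max\{s,0\}$, compute a *plan*. This is a trajectory of (1) of the form
$$z^s(t)=(x^s(t),u^s(t),c_{t-s}(t))\in S,\qquad s\le t<s+L,$$
with free initial state and with $x^s(s+L)\in X$.
2. At time $t$, average the active plans: $\bar z(t)=\frac1L\sum_{s=t-L+1}^{t}z^s(t)$.
3. Start from $x(0)=\bar x(0)$ and apply $u(t)=\bar u(t)+K(x(t)-\bar x(t))$.

The slice $c_{t-s}(t)$ uses only forecasts delivered by time $s$, and each plan exists by Assumption 2. If $S$ is a polytope, each new plan is one linear feasibility problem of horizon $L$.

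**Theorem 1.** For every admissible system and every sensor,
$$\rho(\Sigma,\mathcal F)\le\kappa\,\Psi(\mathcal F).$$
Specifically, Algorithm 1 with an $L$-rule of error $b$ keeps $z(t)$ within $\kappa(1/L+b)$ of $S$.

*Proof.* By convexity, $\bar z(t)\in S$. Its disturbance component is $\frac1L\sum_kc_k(t)$, which is within $b$ of $d(t)$. Between times $t$ and $t+1$, one plan leaves the average and one enters. Thus $\bar z$ satisfies the recursion in Lemma 1 with
$$\gamma(t)=\frac1L\big(x^{t+1}(t+1)-x^{t-L+1}(t+1)\big).$$
Both states lie in $X$, so $\|\gamma(t)\|\le R/L$, and Lemma 1 applies. ∎

### B. Near-optimality of slicing

A general controller may be nonlinear, combine the forecasts of different samples, and revise its plans at times of its choosing. The next theorem shows that, in the worst case over systems, these freedoms gain at most a logarithmic factor.

**Theorem 2.** For every $D$ and every sensor with $\Psi=\Psi(\mathcal F)>0$, there is an admissible controllable system with a polytopic safe set and $\kappa\le2$ such that
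$$\rho(\Sigma,\mathcal F)\ge\frac{\Psi}{360\,(1+\ln(1/\Psi))}.$$

The system uses $\ell_1$ norms, and its dimension depends on $D$ and $\Psi$ and is very large. Its state is a probability distribution over disturbance sequences. The constraints force this distribution to change slowly and to have the correct mean at the current time. The proof in Appendix B extracts a slicing rule from any controller for this system.

**Corollary 1.** Let $\rho^*(\mathcal F)$ be the supremum of $\rho(\Sigma,\mathcal F)$ over admissible systems with $\kappa\le2$, of any dimension and with any state and input norms. If $\Psi>0$, then
$$\frac{\Psi}{360\,(1+\ln(1/\Psi))}\le\rho^*(\mathcal F)\le2\Psi.$$
A sensor has zero regret for every admissible system if and only if $\Psi=0$.

The following lemma, proved in Appendix A, constructs slicing rules both for Theorem 2 and for the next section. The vector $\lambda_k$ should be read as the part of a convex decomposition of $d$ that can already be committed at lookahead $k$.

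**Lemma 2.** Let $V\subset D$ be finite. For $0\le k<L$, let $\lambda_k\in\mathbb R^V_{\ge0}$ be a function of $(y_j)_{j\ge k}$. There is an $L$-rule with the following property. For every record satisfying
$$|\lambda_k|\ge1-\frac{k+1}{L}\qquad(0\le k<L) \tag{2}$$
and every probability vector $\mu$ on $V$,
$$\|\operatorname{bar}(\mu)-\bar c\|\le\frac1L+\Big|\big(\max_k\lambda_k-\mu\big)_+\Big|.$$

## IV. Quantifying the Value of Preview with Bounded Errors

An *error profile* is a nondecreasing sequence $r=(r_k)_{k\ge0}$ in $[0,1]$. The sensor $\mathcal F_r$ consists of all records with $d\in D$, $y_k\in\mathbb R^l$ and $\|y_k-d\|\le r_k$. When $r_k=1$, the forecast may be a fixed point of $D$ and so guarantees no information. Exact $p$-step preview corresponds to $r_k=0$ for $k<p$ and $r_k=1$ otherwise. Define the *slope*
$$\sigma(r)=\sup_{k\ge0}\frac{r_k}{k+1}.$$
The proofs for this section are in Appendices C–E.

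### A. Polytopic disturbance sets

**Theorem 3.** If $D$ is a polytope, there is a constant $C_D$, depending only on $D$ and its norm, such that for every error profile
$$\tfrac12\,\sigma(r)\le\Psi(\mathcal F_r)\le C_D\,\sigma(r).$$
Hence $\rho(\Sigma,\mathcal F_r)\le\kappa C_D\,\sigma(r)$ for every admissible system. For $D=[0,1]^l$ with the maximum norm, one can take $C_D=8$ in every dimension.

Errors at different lookaheads therefore do not add up. When the lookahead is $k$, about $k$ slices are still free, and together they can absorb an error of order $k/L$. The argument must also work at the boundary of $D$, where slices can move in only some directions. This is possible exactly for polytopes.

**Theorem 4.** If $D$ is not a polytope, there is an admissible system with one state, one input and $\kappa=1$ such that
$$\sup_{r\ne0}\frac{\rho(\Sigma,\mathcal F_r)}{\sigma(r)}=\infty.$$
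Consequently, every admissible system satisfies $\rho(\Sigma,\mathcal F_r)=O(\sigma(r))$, uniformly in $r$, if and only if $D$ is a polytope.

### B. Ellipsoidal disturbance sets

If $D$ is an ellipsoid and errors are measured in the norm that it induces, we may take $D$ to be a Euclidean ball. For $r\ne0$, let
$$L_r=\max\Big\{L\ge1:\ L^2\sum_{k<L}\frac{r_k^2}{(k+1)^2}\le1\Big\}.$$

**Theorem 5.** Let $l\ge2$, let the norm on $\mathbb R^l$ be Euclidean, and let $D$ be a ball. For every error profile $r\ne0$,
$$\frac1{256\,L_r}\le\Psi(\mathcal F_r)\le\frac7{L_r}.$$

The supremum of the ratios $r_k/(k+1)$ is thus replaced by their Euclidean norm over the planning window. On a sphere, a tangential correction causes a radial loss of second order, and these losses accumulate. By Corollary 1, the worst-case regret is $1/L_r$ up to a logarithmic factor.

## V. Safe Initial States with Noisy Preview

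We now turn to the sets of initial states considered in [1]. For a scenario $\omega$ of $\mathcal F_r$, define two sets.

- $C_\infty(\omega)$ is the set of initial states from which some input sequence keeps $z(t)\in S$ for the disturbance sequence of $\omega$.
- $C_r(\omega)$ is the set of initial states from which some controller keeps $z(t)\in S$ in every scenario that has the same $I(0)$ as $\omega$.

Clearly $C_r(\omega)\subseteq C_\infty(\omega)$.

**Assumption 3.** For some $\varepsilon_0>0$, a controller using $\mathcal F_r$ ensures $z(t)+\varepsilon_0\mathcal B\subseteq S$ at all times and in all scenarios.

By Theorem 1, this holds whenever Assumption 2 remains true after $S$ is tightened by more than $\varepsilon_0+\kappa\Psi(\mathcal F_r)$.

**Theorem 6.** Under Assumptions 1 and 3, let $\eta=\varepsilon_0/(2\kappa)$. For every scenario $\omega$, the Hausdorff distance between $C_r(\omega)$ and $C_\infty(\omega)$ is at most
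$$\frac{2R}{\eta}\,\sup_{k\ge0}\frac{r_k}{(1+\eta)^k}.$$

The proof, in Appendix F, is a trajectory version of the convex contraction argument in [1]. For exact $p$-step preview, the bound decays exponentially in $p$, as in [1]. It holds for each disturbance sequence, at the price of the margin in Assumption 3.

## VI. Examples

### A. A one-dimensional system

Let $x(t+1)=x(t)+u(t)$ and $d=(a,b)\in D=[0,1]^2$, with the maximum norm. Take
$$S=\{(x,u,d):\ 0\le x\le1,\ d\in D,\ |u|\le a,\ |x-b|\le1-a\}.$$
One may think of $x$ as a lateral position. The value $a=0$ describes ice, where steering is impossible, and $a=1$ describes a narrow gate at position $b$. The set $S$ has nonempty interior, and $K=-1$ gives $\kappa=1$.

To check Assumption 2, set
$$x(t)=\sum_{s\ge t}a(s)b(s)\prod_{t\le i<s}(1-a(i))\in[0,1].$$
Then $x(t)=a(t)b(t)+(1-a(t))x(t+1)$, which gives $|u(t)|\le a(t)$ and $|x(t)-b(t)|\le1-a(t)$.

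**Proposition 1.** For this system and every error profile,
$$\tfrac16\,\sigma(r)\le\rho(\Sigma,\mathcal F_r)\le8\,\sigma(r).$$

*Proof.* The upper bound follows from Theorem 3. For the lower bound, suppose that a controller stays within $\varepsilon$ of $S$. Then $|u|\le2\varepsilon$ when $a=0$, and $|x-b|\le3\varepsilon$ when $a=1$.

Fix $k$. Consider two scenarios with $d(t)=(0,0)$ for $t\ne k$, and with $d(k)=(1,0)$ and $d(k)=(1,r_k)$, respectively. In both, let $y_j(k)=(1,0)$ for $j\ge k$, and let all other forecasts be exact. The scenarios share $I(0)$, and hence $x(0)$. Comparing their states at time $k$ gives $r_k\le(4k+6)\varepsilon\le6(k+1)\varepsilon$. ∎

In particular, exact $p$-step preview has regret of order $1/p$ here. This is consistent with [1], which assumes that some finite preview is already safe.

### B. Polynomially growing errors

Let $r_k=\min\{1,\delta(k+1)^\beta\}$, with $\beta\ge0$ fixed and $\delta\to0$. Theorems 3 and 5 give the first two columns of orders below.

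For comparison, consider planning directly for the forecasts, which means taking $c_k$ to be the point of $D$ nearest to $y_k$. Already on $D=[0,1]$, this rule has error $\frac1L\sum_{k<L}r_k$. The last column is the resulting bound of Theorem 1 with the best $L$.

| Error growth | $\Psi$, polytope | $\Psi$, ball | Planning for the forecasts |
|---|---|---|---|
| $0\le\beta<\frac12$ | $\delta$ | $\delta$ | $\delta^{1/(1+\beta)}$ |
| $\beta=\frac12$ | $\delta$ | $\delta\sqrt{\ln(1/\delta)}$ | $\delta^{2/3}$ |
| $\frac12<\beta\le1$ | $\delta$ | $\delta^{2/(2\beta+1)}$ | $\delta^{1/(1+\beta)}$ |
| $\beta>1$ | $\delta^{1/\beta}$ | $\delta^{2/(2\beta+1)}$ | $\delta^{1/(1+\beta)}$ |

For linearly growing errors on a polytope, slicing improves the guarantee from order $\sqrt\delta$ to order $\delta$. Proposition 1 shows that no better general guarantee is possible.

## VII. Conclusion

For stabilizable linear systems with compact convex constraints that a clairvoyant controller can satisfy, the worst-case safety regret of a sensor is determined, up to a logarithm, by a game about one disturbance sample. For bounded errors on a polytope, the value of this game is proportional to the slope of the error profile, and a scalar system attains that order without the logarithm.

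We have not determined whether the logarithm in Theorem 2 is needed, or how large the hard system must be. The lower bounds concern worst-case systems, and a particular system may have much smaller regret. Lower bounds for temporally coupled forecast errors, and the case of nonconvex safe sets, remain open.

## Appendix

We repeatedly use the following fact. Since $D$ has diameter one, probability vectors $\mu,\nu$ on $V\subset D$ satisfy
$$\|\operatorname{bar}(\mu)-\operatorname{bar}(\nu)\|\le|(\nu-\mu)_+|=\tfrac12\|\nu-\mu\|_1. \tag{3}$$

### A. Proof of Lemma 2

Let $M_k=\max_{k\le j<L}\lambda_j$. Fix any $\nu_{L-1}\ge0$ with $|\nu_{L-1}|=1/L$. For $k=L-2,\dots,0$, choose $\nu_k\ge0$ with $|\nu_k|=1/L$ and
$$\nu_k\le M_k-\sum_{j=k+1}^{L-2}\nu_j.$$
If no such vector exists, choose any $\nu_k\ge0$ with $|\nu_k|=1/L$. These choices depend only on $(y_j)_{j\ge k}$, so $c_k=\operatorname{bar}(L\nu_k)$ defines an $L$-rule.

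Under (2), the required vector always exists. Indeed, the right side is nonnegative by induction, and its entries sum to at least
$$\frac{L-k-1}{L}-\frac{L-k-2}{L}=\frac1L.$$
The probability vector $\nu=\sum_k\nu_k$ then satisfies $\nu\le M_0+\nu_{L-1}$ and $\operatorname{bar}(\nu)=\bar c$. The claim follows from (3). ∎

### B. Proof of Theorem 2

We first show that a rare event cannot depend strongly on many independent variables. The argument follows [14].

**Lemma 3.** On a finite probability space, let $\xi_1,\dots,\xi_N$ be independent, and let $f$ take values in $[0,1]$. Put $g=\mathbb Ef$ and $g_i=\mathbb E[f\mid\xi_i]$. Then, with $0\ln(1/0)=0$,
$$\sum_i\mathbb E(g_i-2g)_+\le g\ln(1/g).$$

*Proof.* Assume $g>0$. Let $P$ be the law of $(\xi_i)_i$, and let $Q$ be its law after the probability measure is reweighted by $f/g$. Since $Q\le P/g$, we have $\mathrm{KL}(Q\|P)\le\ln(1/g)$. Since $P$ is a product measure, subadditivity of entropy gives $\sum_i\mathrm{KL}(Q_i\|P_i)\le\mathrm{KL}(Q\|P)$ for the marginals.

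Now $\mathrm{KL}(Q_i\|P_i)=\mathbb E\varphi(g_i/g)$, where $\varphi(a)=a\ln a-a+1\ge0$. The tangent at $a=e$ gives $\varphi(a)\ge a-e+1$. Hence $\varphi(a)\ge(a-2)_+$, which proves the lemma. ∎

To prove the theorem, set
$$\ell=1+\ln(1/\Psi),\qquad L=\lceil8/\Psi\rceil\le9/\Psi,\qquad\delta=\Psi/4,\qquad\varepsilon=\frac{\Psi}{360\,\ell}.$$

**Step 1: The system.** Choose a polytope $Q_0\subset\mathbb R^l$ that has the origin in its interior and lies in the ball of radius $\delta$. Choose a finite $V\subset D$ with $D\subseteq V+Q_0$.

States and inputs are real vectors indexed by words $(v_{-2L},\dots,v_{2L})$ over $V$, with the $\ell_1$ norm. The dynamics are $x(t+1)=u(t)$. The polytope $S$ consists of all $(x,u,d)$ such that:

- $x$ and $u$ are probability vectors;
- the marginal of $x$ on positions $-2L+1,\dots,2L$ equals the marginal of $u$ on positions $-2L,\dots,2L-1$;
- $d\in\operatorname{bar}(x^{(0)})+Q_0$, where $x^{(0)}$ is the marginal of $x$ at position $0$.

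The system is controllable, and $K=0$ gives $G=1$ and $\kappa\le2$. Given a disturbance sequence, choose $v(t)\in V$ with $d(t)\in v(t)+Q_0$, and choose $v(t)$ arbitrarily for $t<0$. The point masses at $(v(t-2L),\dots,v(t+2L))$ form a safe trajectory. Thus the system is admissible.

Suppose, for a contradiction, that a controller stays within $\varepsilon$ of $S$ in all scenarios. Let $J=\{L,\dots,2L-1\}$. For $0\le s<2L$, take a probability vector nearest to $x(s)$, using a fixed selection. Let $\pi_s$ be its marginal on the positions $t-s$, $t\in J$, viewed as a law on $V^J$. Then $\pi_s$ is a function of $I(s)$.

If $(\tilde x,\tilde u,\tilde d)\in S$ is within $\varepsilon$ of $z(s)$, the selected probability vectors at times $s$ and $s+1$ are within $2\varepsilon$ of $\tilde x$ and $\tilde u$, respectively. The definition of $S$ and (3) give
$$\|\pi_{s+1}-\pi_s\|_1\le4\varepsilon,\qquad\|\operatorname{bar}(\pi_t^{(t)})-d(t)\|\le\delta+2\varepsilon\quad(t\in J), \tag{4}$$
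where $\pi_t^{(t)}$ is the marginal of $\pi_t$ at the letter with index $t$.

**Step 2: Random records and random words.** The set of $L$-rules is a product of copies of $D$, so it is compact and convex. For a finitely supported law $P$ on $\mathcal F$, the quantity $\mathbb E_P\|d-\bar c\|$ is convex and continuous in the rule, and affine in $P$. For such a function, Fan's minimax theorem [16] allows the minimum and supremum to be exchanged:
$$\operatorname{err}(L)=\sup_P\ \min_{L\text{-rules}}\ \mathbb E_P\|d-\bar c\|. \tag{5}$$

Fix $P$. Draw $\xi(0),\dots,\xi(2L-1)$ independently from $P$, and fix all later records arbitrarily. Given the scenario, draw words $w_0,\dots,w_{2L-1}\in V^J$ as a Markov chain, with $w_0\sim\pi_0$ and with transitions given by a fixed maximal coupling of $\pi_{s-1}$ and $\pi_s$. The probability space is finite. Given the scenario, $w_s$ has law $\pi_s$, and by (4),
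$$\mathbb P(w_s\ne w_{s-1}\mid\text{scenario})\le2\varepsilon. \tag{6}$$

Let $\mathcal G_s$ be the $\sigma$-field generated by $I(s)$ and $w_0,\dots,w_s$. The conditional law of these words depends on the scenario only through $I(s)$. Moreover, $I(s)$ consists of separate functions of the individual records. Two facts follow.

- **(F1)** Given $\mathcal G_s$, the records are independent.
- **(F2)** If $Y$ is $\mathcal G_s$-measurable and $t\ge s$, then $\mathbb E[Y\mid\xi(t)]$ depends only on $(y_j(t))_{j\ge t-s}$.

**Step 3: A sample that has little influence on the changes.** For $0\le s<\tau<2L$, let $f_{s\tau}$ be the indicator that $[s,\tau-1]$ is a maximal interval on which $w$ is constant. Then $\sum_{s<\tau}f_{s\tau}$, with $\tau$ fixed, is the indicator of $w_\tau\ne w_{\tau-1}$. Define
$$g_{s\tau}=\mathbb E[f_{s\tau}\mid\mathcal G_s],\qquad g^t_{s\tau}=\mathbb E[f_{s\tau}\mid\mathcal G_s,\xi(t)],\qquad\Delta_t=\sum_{0\le s<\tau<2L}(g^t_{s\tau}-2g_{s\tau})_+.$$

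There are at most $2L^2$ pairs $(s,\tau)$, and $\sum_{s,\tau}\mathbb Eg_{s\tau}\le4\varepsilon L$ by (6). By (F1), Lemma 3 applies conditionally on $\mathcal G_s$. Using $g\ln(1/g)\le g\ln(1/a)+a$ with $a=\varepsilon/L$, we obtain
$$\sum_{t\in J}\mathbb E\Delta_t\le\sum_{s,\tau}\mathbb E\big[g_{s\tau}\ln(1/g_{s\tau})\big]\le4\varepsilon L\ln(L/\varepsilon)+2\varepsilon L.$$
We can therefore fix $t\in J$ with
$$\mathbb E\Delta_t\le4\varepsilon\ln(L/\varepsilon)+2\varepsilon. \tag{7}$$

**Step 4: Weights for this sample.** Let $\chi_s\in\mathbb R^V$ be the indicator vector of the letter of $w_s$ with index $t$. Put $\mu=\mathbb E[\chi_t\mid\xi(t)]$. By (4),
$$\|\operatorname{bar}(\mu)-d(t)\|\le\delta+2\varepsilon. \tag{8}$$
For $0\le k<L$, define
$$\lambda_k=\Big(\mathbb E\Big[\chi_{t-k}-2\sum_{s\le t-k<\tau\le t}g_{s\tau}\chi_s\ \Big|\ \xi(t)\Big]\Big)_+.$$
The integrand is $\mathcal G_{t-k}$-measurable. By (F2), $\lambda_k$ depends only on $(y_j(t))_{j\ge k}$. We extend it arbitrarily to forecast values that do not occur under $P$.

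We have the pointwise inequality
$$\chi_t\ge\chi_{t-k}-\sum_{s\le t-k<\tau\le t}f_{s\tau}\chi_s.$$
Indeed, the right side equals $\chi_t$ if the word does not change during $(t-k,t]$, and it is zero otherwise. Since $\chi_s$ is $\mathcal G_s$-measurable,
$$\mathbb E[f_{s\tau}\chi_s\mid\xi(t)]=\mathbb E[g^t_{s\tau}\chi_s\mid\xi(t)].$$
Together with $\mu\ge0$, these relations give, for every $k$,
$$(\lambda_k-\mu)_+\le\mathbb E\Big[\sum_{0\le s<\tau<2L}(g^t_{s\tau}-2g_{s\tau})_+\chi_s\ \Big|\ \xi(t)\Big].$$
The right side does not depend on $k$. Hence
$$\mathbb E\Big|\big(\max_k\lambda_k-\mu\big)_+\Big|\le\mathbb E\Delta_t. \tag{9}$$

**Step 5: The weights satisfy (2) with high probability.** For $\tau\le t$, put
$$Z_\tau=\sum_{s<\tau}\mathbb E[g_{s\tau}\mid\xi(t)].$$
Then $|\lambda_k|\ge1-2\sum_{t-k<\tau\le t}Z_\tau$.

Fix $\tau$. Let $\mathcal H_s\subseteq\mathcal G_s$ be generated by $(y_j(t))_{j\ge t-s}$. These $\sigma$-fields increase with $s$. By (F2), the $s$th term of $Z_\tau$ equals $a_s=\mathbb E[f_{s\tau}\mid\mathcal H_s]$. By (6),
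$$\mathbb E\Big[\sum_{i=s}^{\tau-1}a_i\ \Big|\ \mathcal H_s\Big]=\mathbb E\Big[\sum_{i=s}^{\tau-1}f_{i\tau}\ \Big|\ \mathcal H_s\Big]\le2\varepsilon.$$

We now use the classical moment argument for such sums [15]. For each integer $j\ge1$,
$$Z_\tau^j\le j!\sum_{s_1\le\dots\le s_j}a_{s_1}\cdots a_{s_j}.$$
Summing over the last index conditionally, and repeating, gives $\mathbb EZ_\tau^j\le j!(2\varepsilon)^j$. Thus $\mathbb E\exp(Z_\tau/(4\varepsilon))\le2$, and
$$\mathbb P\big(Z_\tau>1/(2L)\big)\le2\exp\big(-1/(8\varepsilon L)\big).$$
Fewer than $L$ values of $\tau$ are involved, so (2) fails with probability at most $2L\exp(-1/(8\varepsilon L))$.

**Step 6: Conclusion.** Apply Lemma 2, and bound the error by one when (2) fails. The record $\xi(t)$ has law $P$, and the bounds (7)–(9) do not depend on $P$. By (5),
$$\Psi\le\frac1L+\operatorname{err}(L)\le\Big(\frac2L+\delta\Big)+4\varepsilon\big(1+\ln(L/\varepsilon)\big)+2L\exp\Big(-\frac1{8\varepsilon L}\Big).$$

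The first term is at most $\Psi/2$. Since
$$\ln(L/\varepsilon)\le\ln3240+\ln\ell+2(\ell-1)\le9\ell,$$
the second is at most $40\varepsilon\ell=\Psi/9$. Since $1/(8\varepsilon L)\ge5\ell$, the third is at most $18e^{-5}\Psi^4\le\Psi/8$. The sum is less than $\Psi$, a contradiction. Hence $\rho(\Sigma,\mathcal F)\ge\varepsilon$. ∎

### C. Proof of Theorem 3

*Lower bound.* Fix $k$, and choose $d,d'\in D$ at distance $r_k$. Consider records for $d$ and $d'$ that both have $y_j=d$ for $j\ge k$, and that have exact forecasts for $j<k$. For any $L$-rule, their slices with index at least $k$ agree. Therefore
$$r_k\le\frac kL+2\operatorname{err}(L)\le2(k+1)\Big(\frac1L+\operatorname{err}(L)\Big).$$

*Upper bound.* Let $V$ be the vertex set of $D$. Barycentric coordinates in a triangulation with vertex set $V$ give a continuous piecewise affine map $\alpha$ from $D$ to probability vectors on $V$, with $\operatorname{bar}(\alpha(d))=d$. Let $\Lambda$ be a common Lipschitz constant of its coordinates.

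Let $\hat y_k$ be a point of $D$ nearest to $y_k$, so that $\|\hat y_k-d\|\le2r_k$. Define
$$\lambda_k(v)=\big(\alpha_v(\hat y_k)-2\Lambda r_k\big)_+.$$
Then $\lambda_k\le\alpha(d)$ and $|\lambda_k|\ge1-a(k+1)$, where $a=2|V|\Lambda\sigma(r)$. Whenever $aL\le1$, Lemma 2 with $\mu=\alpha(d)$ gives $\operatorname{err}(L)\le1/L$.

For $0<a\le1$, the choice $L=\lfloor1/a\rfloor$ gives $\Psi\le4a$. The same bound is trivial for $a>1$, and follows by letting $L\to\infty$ for $a=0$. Thus $C_D=8|V|\Lambda$ works.

*Boxes.* Suppose that $2\sigma(r)L\le1$, and treat each coordinate separately. Put
$$h_k=Ld-\sum_{j=k}^{L-1}c_j-\frac k2,$$
so that $|h_L|\le L/2$ and $h_k=h_{k+1}-(c_k-\frac12)$. Replacing $d$ by $y_k$ estimates $h_{k+1}$ within $Lr_k\le(k+1)/2$. Choose $c_k=1$ if this estimate is positive, and $c_k=0$ otherwise.

If $|h_{k+1}|>(k+1)/2$, the estimate has the correct sign and $|h_k|=|h_{k+1}|-\frac12$. Otherwise $|h_k|\le k/2+1$. By induction, $|h_k|\le k/2+1$ for all $k$, so $\operatorname{err}(L)\le1/L$. Taking $a=2\sigma(r)$ above gives $C_D=8$. ∎

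### D. Proof of Theorem 4

The exposed points of a compact convex set are dense in its extreme points [17, Theorem 18.6]. Hence $D$ has infinitely many exposed points. Choose distinct exposed points $v_0,v_1,\dots$ that converge to a point different from all of them. Choose pairwise disjoint open balls $N_i$ centered at $v_i$.

Let $x(t+1)=x(t)+u(t)$. Let $T$ be the set of $(x,u,d)\in[0,1]\times[-1,1]\times D$ such that
$$d\in N_0\ \Rightarrow\ u=0,\qquad d\in N_i\ \Rightarrow\ x=i\bmod2\quad(i\ge1).$$
The set $T$ is compact, and so is $S=\operatorname{conv}T$. The gain $K=-1$ gives $\kappa=1$.

Given a disturbance sequence, let $x(t)$ be the parity of the index of the first ball $N_i$, $i\ge1$, visited at or after time $t$. If there is no such visit, let $x(t)=0$. This trajectory stays in $T$, so the system is admissible.

Since $v_i$ is exposed, there is an affine function $\phi_i$ that vanishes at $v_i$, is nonnegative on $D$, and is at least one on $D\setminus N_i$. The inequalities
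$$|u|\le\phi_0(d),\qquad|x-(i\bmod2)|\le\phi_i(d)\quad(i\ge1)$$
hold on $T$, and hence on $S$. So there are constants $C_i>0$ with the following property. At any point within $\varepsilon$ of $S$, $d=v_0$ implies $|u|\le C_0\varepsilon$, and $d=v_i$ with $i\ge1$ implies $|x-(i\bmod2)|\le C_i\varepsilon$.

Fix $i\ge1$ and put $\theta_i=\|v_i-v_{i+1}\|$. Take $r_k=0$ for $k<p$ and $r_k=\theta_i$ for $k\ge p$, so that $\sigma(r)=\theta_i/(p+1)$. Consider two scenarios with $d(t)=v_0$ for $t\ne p$, and with $d(p)=v_i$ and $d(p)=v_{i+1}$, respectively. In both, let $y_j(p)=v_i$ for $j\ge p$, and let all other forecasts be exact.

The scenarios share $x(0)$. Any controller that stays within $\varepsilon$ of $S$ therefore satisfies $1\le(2pC_0+C_i+C_{i+1})\varepsilon$. It follows that
$$\liminf_{p\to\infty}\frac{\rho(\Sigma,\mathcal F_r)}{\sigma(r)}\ge\frac1{2C_0\theta_i},$$
which is unbounded in $i$. The equivalence follows by combining this with Theorem 3. ∎

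### E. Proof of Theorem 5

Translate $D$ and scale it by two, so that it becomes the unit ball. The forecast error bounds become $2r_k$, and slicing errors are doubled.

*Upper bound.* Let $L=L_r$ and $b_k=2Lr_k/(k+1)$, so that $\sum_{k<L}b_k^2\le4$. Put $h_k=Ld-\sum_{j=k}^{L-1}c_j$. Replacing $d$ by $y_k$ estimates $h_{k+1}$ within $(k+1)b_k$. Let $c_k$ be the unit vector in the direction of this estimate, or any unit vector if the estimate is zero.

Write $H=\|h_{k+1}\|$. If $H\le k+2$, then $\|h_k\|\le k+3$. Otherwise, $\|c_k-h_{k+1}/H\|\le2(k+1)b_k/H$, and
$$\|h_k\|^2=(H-1)^2+H\,\|c_k-h_{k+1}/H\|^2\le(H-1)^2+\frac{4(k+1)^2b_k^2}{H}.$$
This gives $\|h_k\|\le H-1+2b_k^2$. In both cases,
$$\|h_k\|-k\le\max\big\{3,\ \|h_{k+1}\|-(k+1)+2b_k^2\big\}.$$
Since $\|h_L\|\le L$, we get $\|h_0\|\le11$. In the original scale, $\operatorname{err}(L)\le11/(2L)$, so $\Psi\le7/L_r$.

*Lower bound.* Let $N=L_r+1$, $q=\lceil\log_2N\rceil$ and $M=2^{q+2}$. Then $4N\le M\le8L_r$. Define
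$$a_0=\tfrac12r_1,\qquad a_j=\tfrac12(r_{2^j}-r_{2^{j-1}})\quad(1\le j\le q),\qquad T=\sum_{j=0}^q2^{-j}a_j^2.$$
By the maximality of $L_r$ and the monotonicity of $r$,
$$\frac1{N^2}<\sum_{k<N}\frac{r_k^2}{(k+1)^2}\le\sum_{j=0}^q2^{-j}r_{2^j}^2.$$
In the Euclidean norm with weights $2^{-j}$, the right shift has norm at most $1/\sqrt2$. The triangle inequality therefore gives
$$\sqrt T\ge\frac{1-1/\sqrt2}{2N}\ge\frac1{7N},\qquad\text{so}\qquad M^2T\ge\frac{16}{49}.$$

Let $s_0,\dots,s_q$ be independent uniform signs. Put $\theta=\sum_js_ja_j\in[-\frac12,\frac12]$ and $d=(\sqrt{1-\theta^2},\theta)$, with any further coordinates zero. Define $y_k$ by the same formula, retaining only the terms with $2^j>k$. The omitted terms sum to at most $r_k/2$ in absolute value, and the parametrization is $2$-Lipschitz on $[-\frac12,\frac12]$. These records are therefore admissible.

Consider an $L$-rule with $L\ge M$, and let $\zeta=(1,M\sum_j2^{-j}s_ja_j)$. The slice $c_k$ depends only on the signs with $2^j>k$. Conditioning on them and using $\sqrt{1+a^2}\le1+a^2/2$ gives
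$$\mathbb E\langle\zeta,c_k\rangle\le1+\frac{M^2}{2}\sum_{j:\,2^j>k}4^{-j}a_j^2.$$
Averaging over $k$, we obtain
$$\mathbb E\langle\zeta,\bar c\rangle\le1+\frac{M^2T}{2L}\le1+\frac{MT}2.$$
On the other hand, since $\sum_ja_j^2\le2^qT=MT/4$,
$$\mathbb E\langle\zeta,d\rangle\ge1-\sum_ja_j^2+MT\ge1+\frac{3MT}4.$$
As $\mathbb E\|\zeta\|\le\sqrt{1+M^2T}$, the error of the rule is at least
$$\frac1{4M}\cdot\frac{M^2T}{\sqrt{1+M^2T}}\ge\frac1{16M}.$$
In the original scale, $\operatorname{err}(L)\ge1/(32M)$ for $L\ge M$. For $L<M$, we have $1/L>1/M$. Hence $\Psi\ge1/(32M)\ge1/(256L_r)$. ∎

### F. Proof of Theorem 6

Take $x^*(0)\in C_\infty(\omega)$, with a safe trajectory $z^*=(x^*,u^*,d^*)$. Consider any scenario with the same $I(0)$. Both $d(t)$ and $d^*(t)$ are within $r_t$ of $y_t(t)$, so $\|d(t)-d^*(t)\|\le2r_t$. Let $z^\circ$ be the trajectory of the controller in Assumption 3 in this scenario. Its state and input can be simulated from the available information.

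Define
$$\theta=\frac2\eta\sup_k\frac{r_k}{(1+\eta)^k},\qquad\theta_t=\min\{1,\theta(1+\eta)^t\},$$
and let $\bar z(t)=\theta_tz^\circ(t)+(1-\theta_t)z^*(t)$. By convexity, $\bar z(t)+\theta_t\varepsilon_0\mathcal B\subseteq S$. The sequence $\bar z$ satisfies the recursion in Lemma 1 with
$$\gamma(t)=(\theta_{t+1}-\theta_t)\big(x^\circ(t+1)-x^*(t+1)\big),\qquad\|\gamma(t)\|\le\eta\theta_tR.$$
Also, $\|d(t)-\bar d(t)\|\le2(1-\theta_t)r_t\le\eta\theta_t$.

Since $\theta_t$ is nondecreasing, the feedback of Lemma 1 gives $\|z(t)-\bar z(t)\|\le2\kappa\eta\theta_t=\varepsilon_0\theta_t$. Thus $z(t)\in S$ for all $t$. The state $\bar x(0)$ is the same in all scenarios under consideration, so $\bar x(0)\in C_r(\omega)$. Finally, $\|\bar x(0)-x^*(0)\|\le\theta R$. ∎
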